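\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Penalized Langevin Sampling Beyond the Stability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Euler scheme with step $h$ for a Langevin diffusion with penalty
$\frac n2\dist^2(\cdot,D)$ is unstable when $nh>2$. We prove that, on every
convex body $D$, it nevertheless converges to the reflected diffusion if and
only if $n\to\infty$ and $nh^{3/2}\to0$. We also determine how long the
unstable chain survives. On a $C^1$ body the lifetime is exponential in
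$n^{-2}h^{-3}$, and when $nh\to\infty$ the constant is given by the shortest
normal chord. On a polytope with $nh$ fixed, a dihedral angle below
$\arcsin(1-2/(nh))$ reduces the lifetime to order $\log(1/h)$, with an explicit
exponential limit law.
\end{abstract}

\maketitle

\section{Introduction}

Let $D\subset\R^d$ be a convex body and consider the reflected Langevin equation
\begin{equation}\label{X}
dX_t=-\nabla g(X_t)\,dt+\sigma\,dW_t+dK_t,\qquad X_t\in D,
\end{equation}
in which $K$ pushes along the inner normal when $X_t\in\partial D$. Its invariant
measure $\pi$ has density proportional to $e^{-2g/\sigma^2}\mathbf 1_D$. Write
$\Pi$ for the metric projection onto $D$. Replacing the reflection by the penalty
$\frac n2\dist^2(\cdot,D)$ and taking Euler steps gives the \textbf{Penalized
Constrained Unadjusted Langevin Algorithm (PCULA)} of Mane and Boukardagha
\cite{MB},
\begin{equation}\label{Y}
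Y_{k+1}=Y_k-h\nabla g(Y_k)-nh\,(Y_k-\Pi(Y_k))+\sigma\sqrt h\,\xi_k,
\qquad \xi_k\sim\mathcal N(0,I_d).
\end{equation}
This is also the Moreau--Yosida scheme of \cite{BDMP}. The analysis in \cite{MB}
requires $nh<1$, and its authors note that a stronger penalty calls for a
smaller step. Their experiment, on the other hand, fixes $h$ and raises $n$, and
the proportion of samples in $D$ improves each time. We ask how far $n$ can
really be raised, and how the algorithm fails when it does.

The closest earlier work is that of Pettersson \cite{Pet}, who proves convergence
of the explicit penalization scheme for $nh\le1$. The sampling bounds in
\cite{BDMP,GHZ,ADW}, and those of \cite{XZ} for Lipschitz nonsmooth potentials,
also take $h$ at most of order $1/n$. Up to the placement of the drift, $nh=1$ is
the projection scheme \cite{Slo01,BEL} and $nh=2$ is the symmetrized scheme
\cite{BGT}. We know of no convergence theorem for $nh>2$, where the chain diverges
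almost surely and has no invariant measure. Transient Euler schemes are familiar
for superlinear drifts \cite{RT}, and they still converge pathwise \cite{Gy}
because their unstable region recedes to infinity. Here the unstable region is
the whole complement of $D$, which the chain enters again and again.

We show that the relevant parameter is
\[
\delta=\sigma nh^{3/2},
\]
the typical length of the jump by which a large penalty returns the chain to $D$.
There are three results, all for $h\to0$.
\begin{enumerate}
\item On every convex body, PCULA converges to \eqref{X} if and only if
$n\to\infty$ and $\delta\to0$ (Theorem \ref{thm:conv}). Thus the true restriction
on the step is $h=o(n^{-2/3})$.
\item If $\partial D$ is $C^1$, $nh\to\infty$ and $\delta\to0$, the chain survives
for a time $\exp((\ell_*^2+o(1))/(2\delta^2))$, where $\ell_*$ is the length of the
shortest normal chord of $D$ (Theorem \ref{thm:smooth}). For strongly convex $g$
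it samples approximately from $\pi$ throughout (Corollary \ref{cor:sample}).
\item If $D$ is a polytope and $nh>2$ is fixed, each dihedral angle
$\alpha<90^\circ$ becomes unstable at $nh=2/(1-\sin\alpha)$. Beyond the first such
value, the lifetime divided by $\log(1/h)$ has an exponential limit law
(Theorem \ref{thm:poly}). For polygons, the lifetime below this value is
exponential in $1/h$.
\end{enumerate}

\section{Penalization as Over-Relaxed Projection}

Throughout, $\sigma>0$, $n\ge1$ is real, and we assume:
\begin{enumerate}
\item[(A1)] $D$ is compact and convex, has diameter $\Delta$, and contains a ball
$B(x_*,r)$;
\item[(A2)] $g\in C^1(\R^d)$ is convex and $\nabla g$ is Lipschitz.
\end{enumerate}
We couple \eqref{X} and \eqref{Y} by $\sqrt h\,\xi_k=W_{(k+1)h}-W_{kh}$. Unless
stated otherwise, both start at a fixed interior point $x_0$. Constants $C,c>0$
depend on $D,g,\sigma$ and on parameters declared fixed, but not otherwise on $n$
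or $h$. ``With high probability'' means with probability tending to one as
$h\to0$.

Put $\theta=nh$, $\rho=\theta-1$ and $T(x)=x-\theta(x-\Pi(x))$, and write
\[
p_k=\Pi(Y_k),\quad q_k=Y_k-p_k,\quad s_k=|q_k|,\quad
\eta_k=\sigma\sqrt h\,\xi_k-h\nabla g(Y_k).
\]
Then $\delta=\theta\sigma\sqrt h$, and \eqref{Y} becomes
\begin{equation}\label{step}
Y_{k+1}=T(Y_k)+\eta_k,\qquad T(Y_k)=p_k-\rho q_k .
\end{equation}
For $\theta\le2$, $T$ is the relaxed projection of Motzkin and Schoenberg
\cite{MS}. For $\theta\ge2$ it is $\rho$-Lipschitz, because $I-\Pi$ is firmly
nonexpansive.

We use the following standard facts about \eqref{X}. It has a unique strong
solution, and two solutions driven by the same $W$ satisfy
$|X_t-X'_t|\le e^{-mt}|X_0-X_0'|$, where $m\ge0$ is the convexity modulus of $g$
\cite{Tan}. From any starting point, the law of $X_t$ is absolutely continuous for
$t>0$ and tends to $\pi$ in total variation. The Dirichlet form of $X$ is
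$\frac{\sigma^2}2\int|\nabla\phi|^2d\pi$ on $H^1(D)$ \cite{PW,ASZ}. Consequently,
the hitting time $H_U$ of a relatively open set $U\subset D$ satisfies
\begin{equation}\label{cap}
\E_\pi e^{-zH_U}=\min\Big\{\int\phi^2d\pi+\frac{\sigma^2}{2z}\int|\nabla\phi|^2d\pi:
\ \phi\in H^1(D),\ \phi=1\text{ on }U\Big\},\quad z>0.
\end{equation}
Indeed, the minimizer is $\phi(x)=\E_xe^{-zH_U}$ \cite[Sections 2.1, 4.2]{FOT}, and
testing its Euler equation against $1-\phi$ gives the value.

Our first estimate says that a Gaussian step which leaves a convex body rarely
leaves it by much, wherever it starts. For smooth domains, overshoots of the Euler
scheme are studied in \cite{GM}. Set
\[
\omega(u)=3\exp\big(-\tfrac12(u-4-\sqrt d)_+^2\big).
\]

\begin{lem}\label{lem:over}
Let $A$ be a convex body, $y\in A$, $|b|\le1$, $\xi\sim\mathcal N(0,I_d)$ and
$R=\dist(y+b+\xi,A)$. Then $\PP(R>u)\le\omega(u)\PP(R>1)$ for all $u\ge1$.
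\end{lem}

\begin{proof}
We may assume $w=u-4-\sqrt d\ge0$. Let $v=\dist(y,\partial A)$. Since
$B(y,v)\subset A$, Gaussian concentration gives
$\PP(R>u)\le\PP(|\xi|>v+u-1)\le e^{-(v+3+w)^2/2}$. Since $A$ has a supporting
hyperplane at distance $v$ from $y$, $\PP(R>1)$ is at least the standard Gaussian
measure of $(v+2,v+3)$, which exceeds $\frac13e^{-(v+3)^2/2}$.
\end{proof}

By (A1), $\langle Y_k-x_*,q_k\rangle\ge rs_k$. Hence, when $h\le1$ and
$\max(1,\theta)s_k\le\Delta$,
\begin{equation}\label{push}
\E\big[|Y_{k+1}-x_*|^2\,\big|\,\mathcal F_{kh}\big]
\le|Y_k-x_*|^2-2r\theta s_k+\theta^2s_k^2+Ch .
\end{equation}
This limits the number of exits from $D$. Define
\[
\tau_a=\inf\{k:\theta s_k>a\},\qquad \tau'=\inf\{k:T(Y_k)\notin D\}.
\]

\begin{lem}\label{lem:jump}
Let $\theta\ge1$, let $\delta$ be sufficiently small, and let
$\delta\le a\le\Delta$. For every starting point with $\theta s_0\le a$ and every
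$t\ge1$,
\[
\PP\big(\tau_a\le\min(\tau',t/h)\big)\le Ct\,\delta^{-1}\omega(a/\delta).
\]
\end{lem}

\begin{proof}
Let $\tau=\min(\tau_a,\tau',\lfloor t/h\rfloor)$ and
$N(v)=\E\,\#\{1\le k\le\tau:\theta s_k>v\}$. For $k<\tau$ we have $T(Y_k)\in D$ and
$h|\nabla g(Y_k)|\le\sigma\sqrt h$. Lemma \ref{lem:over}, in units of
$\sigma\sqrt h$, therefore gives $N(v)\le\omega(v/\delta)N(\delta)$ for
$v\ge\delta$. For $k<\tau$ we also have
$-2r\theta s_k+\theta^2s_k^2\le-r\theta s_k+\Delta^2\mathbf 1_{\{\theta s_k>r\}}$.
Summing \eqref{push} yields
\[
r\delta\,(N(\delta)-1)\le Ct+\Delta^2N(r)\le Ct+\Delta^2\omega(r/\delta)N(\delta).
\]
As $\omega(r/\delta)=o(\delta)$, we obtain $N(\delta)\le Ct/\delta$. The probability
in question is at most $N(a)$.
\end{proof}

While its jumps are small, the chain follows the diffusion. The proof is the
convexity argument of Tanaka \cite{Tan}, used for continuous penalization in
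\cite{Slo13}.

\begin{lem}\label{lem:couple}
Let $h\le1\le t$, $s_0\le a\le r$ and $X_0=p_0$. If $\tau\le t/h$ is a stopping time
with $\max(1,\theta)s_k\le a$ for all $k<\tau$, then
\[
\E\max_{k\le\tau}|Y_k-X_{kh}|^2\le Ct\big(a+\sqrt{h\log(2t/h)}\big).
\]
\end{lem}

\begin{proof}
Summing \eqref{push} gives $\E\sum_{k<\tau}\theta s_k\le Ct$. It\^o's formula for
$|X-x_*|^2$ similarly gives $\E|K|_t^2\le Ct^2$, where $|K|$ is the total
variation. Since $\langle Y_k-x,q_k\rangle\ge0$ for $x\in D$, for $k<\tau$ we have
\[
|T(Y_k)-X_{kh}|^2\le|Y_k-X_{kh}|^2+a\theta s_k .
\]
Join $T(Y_k)$ to $Y_{k+1}$ by
$\bar Y_v=T(Y_k)-(v-kh)\nabla g(Y_k)+\sigma(W_v-W_{kh})$, $v\in[kh,(k+1)h]$. Both
$|\bar Y_v-Y_k|$ and $\dist(\bar Y_v,D)$ are at most
\[
a'=2a+Ch+\sigma\max_{j<t/h}\ \sup_{0\le v\le h}|W_{jh+v}-W_{jh}| .
\]
The process $\bar Y-X$ has finite variation. By monotonicity of $\nabla g$, and
because $\langle x-X_v,dK_v\rangle\ge0$ for $x\in D$, we get
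$d|\bar Y_v-X_v|^2\le Ca'\,dv+2a'\,d|K|_v$. Therefore
\[
\max_{k\le\tau}|Y_k-X_{kh}|^2\le a^2+a\sum_{k<\tau}\theta s_k+Ca'(t+|K|_t).
\]
Apply Cauchy--Schwarz with $\|a'\|_{L^2}\le C(a+\sqrt{h\log(2t/h)})$.
\end{proof}

The next two lemmas will produce divergence. The first brings the chain close to
the boundary, and the second shows that it does not return from far outside.

\begin{lem}\label{lem:approach}
Fix a compact set $B\subset\operatorname{int}D$, a point $p\in\partial D$ and
$\eps,t>0$. There are $c,M>0$ such that, for small $h$, all $n$ and all $Y_0\in B$,
with probability at least $c$ some $k\le t/h$ satisfies
\[
Y_k\in D,\qquad |Y_k-p|\le\eps,\qquad \dist(Y_k,\partial D)\le M\sqrt h .
\]
\end{lem}

\begin{proof}
Let $\tau$ be the exit time from the convex body
$A=\{x\in D:\dist(x,\partial D)\ge M\sqrt h\}$. The penalty is inactive before
$\tau$. The segments $[y,2p-y]$, $y\in B$, form a compact set which meets
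$\partial D$ only at $p$. Choose $\gamma<\eps/2$ so that their points within
$2\gamma$ of $\partial D$ lie in $B(p,\eps/2)$ and are not endpoints. Choose
$t'\le t$ with $t'\max_D|\nabla g|<\gamma/2$.

With probability at least $2c$, where $c$ does not depend on $Y_0$ or $M$, the path
$Y_0+\sigma W$ stays within $\gamma/2$ of the segment $[Y_0,2p-Y_0]$ traversed at
constant speed during $[0,t']$. On this event $\tau\le t'/h$ and
$|Y_\tau-p|\le\eps$ for small $h$. Summing Lemma \ref{lem:over} over the values of
$\tau$ gives $\PP(\dist(Y_\tau,A)>M\sqrt h)\le\omega(M/\sigma)$, which is at most
$c$ for large $M$. Outside this last event $Y_\tau\in D\setminus A$.
\end{proof}

\begin{lem}\label{lem:far}
Fix $\theta_0>2$ and $\eps>0$. Uniformly over $\theta\ge\theta_0$ and starting points
with $s_0\ge\max(\eps,4\Delta/(\theta-2))$, with high probability
$s_k\ge(\theta/2)^ks_0$ for all $k$.
\end{lem}

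\begin{proof}
By \eqref{step}, $s_{k+1}\ge\rho s_k-\Delta-|\eta_k|$, and
\begin{equation}\label{eta}
|\eta_k|\le\sigma\sqrt h\,|\xi_k|+Ch(1+s_k).
\end{equation}
With high probability $|\xi_k|\le h^{-1/4}(k+1)$ for all $k$. On this event, if
$s_k\ge(\theta/2)^ks_0$ and $h$ is small, both $\Delta$ and $|\eta_k|$ are at most
$(\theta-2)s_k/4$. Hence $s_{k+1}\ge\theta s_k/2$.
\end{proof}

For given $h$, the chain reaches this far region in one step with probability
bounded below. By L\'evy's zero--one law, it diverges almost surely when
$\theta\ge\theta_0$ and $h$ is small.

\section{Convergence to the Reflected Langevin Diffusion}

To apply Lemma \ref{lem:jump}, we need short jumps to land in $D$. This can fail
near a corner, but the diffusion avoids corners. Call $p\in\partial D$
\emph{singular} if it has more than one outer unit normal. Let $\Sigma$ be the
compact set of boundary points having outer unit normals $\nu,\nu'$ with
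$\langle\nu,\nu'\rangle\le0$.

\begin{lem}\label{lem:corner}
\emph{(a)} Almost surely, $X$ never visits a given compact set of singular points.

\emph{(b)} For each $\gamma>0$ there is $a>0$ such that $p-v\nu\in D$ whenever
$p\in\partial D$, $\dist(p,\Sigma)\ge\gamma$, $\nu$ is an outer unit normal at $p$,
and $0\le v\le a$.
\end{lem}

\begin{proof}
(a) We may assume $d\ge2$. The singular points have $\sigma$-finite
$\mathcal H^{d-2}$ measure \cite{AK}, hence zero $H^1(\R^d)$ capacity
\cite[Section 5.1]{AH}. So there are functions of arbitrarily small $H^1$ norm
which equal $1$ near the given compact set. By \eqref{cap}, the set is not hit under
$\PP_\pi$. By absolute continuity of the law of $X_t$, it is not hit after any time
$t>0$ under $\PP_{x_0}$.

(b) Otherwise there are such $p_j,\nu_j$ and $v_j\to0$ with
$x_j=p_j-v_j\nu_j\notin D$. Let $\nu_j'$ be the unit vector along $x_j-\Pi(x_j)$.
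Then $\langle\nu_j',x_j-p_j\rangle>0$, so $\langle\nu_j,\nu_j'\rangle<0$. Any limit
point of $(p_j)$ therefore belongs to $\Sigma$, a contradiction.
\end{proof}

\begin{thm}\label{thm:conv}
Assume \emph{(A1)} and \emph{(A2)}, and let $h\to0$ along a sequence, with
$n=n(h)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $n\to\infty$ and $nh^{3/2}\to0$.
\item[(ii)] For every $t>0$, $\max_{k\le t/h}|Y_k-X_{kh}|\to0$ in probability.
\item[(iii)] For some $t>0$, $Y_{\lfloor t/h\rfloor}\to X_t$ in law.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i) and fix $t\ge1$. By passing to subsequences, we may treat
$\theta\le1$ and $\theta\ge1$ separately.

Let $\theta\le1$, the known case. Put $S_k=\sum_{0\le j<k}\eta_j$, so that $S_k=0$
for $k\le0$. Iterating $Y_{k+1}=(1-\theta)Y_k+\theta p_k+\eta_k$ shows that $Y_k$ is
a convex combination of $x_0,p_0,\dots,p_{k-1}$ plus
\[
\sum_{i\ge1}\theta(1-\theta)^{i-1}(S_k-S_{k-i}).
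\]
The norm of this sum bounds $s_k$. Under these weights $ih$ has mean $1/n$, so the
terms with $ih>n^{-1/2}$ have total weight at most $n^{-1/2}$. Fix $a\le r$ and let
$\tau=\min(\inf\{k:s_k>a\},\lfloor t/h\rfloor)$. Up to $\tau$, $S$ is a Brownian
motion with bounded drift, so $\max_{k\le\tau}s_k\to0$ in probability. Thus
$\tau=\lfloor t/h\rfloor$ with high probability. Lemma \ref{lem:couple} gives (ii)
on letting $a\to0$.

Let $\theta\ge1$. Fix $\gamma>0$, and take any $a\le\min(r,\gamma)$ that satisfies
Lemma \ref{lem:corner}(b). Put $\tau=\min(\tau_a,\tau',\lfloor t/h\rfloor)$. By
Lemma \ref{lem:jump}, $\PP(\tau=\tau_a)\to0$. If $\tau=\tau'<\tau_a$, then
$\rho s_\tau\le a$ and $p_\tau-\rho q_\tau\notin D$. This forces
$\dist(p_\tau,\Sigma)<\gamma$, and so $\dist(Y_\tau,\Sigma)<2\gamma$.
Lemma \ref{lem:couple} now gives
\[
\limsup_{h\to0}\PP\Big(\max_{k\le t/h}|Y_k-X_{kh}|\ge\gamma\Big)
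\le\frac{Cta}{\gamma^2}+\PP\Big(\min_{v\le t}\dist(X_v,\Sigma)\le3\gamma\Big).
\]
Let $a\to0$ and then $\gamma\to0$. The right side tends to zero by
Lemma \ref{lem:corner}(a), while the left side can only increase as $\gamma$
decreases. This proves (ii), which implies (iii).

Assume (iii). Then $s_{\lfloor t/h\rfloor}\to0$ in probability. If $n$ had a finite
limit along a subsequence, $Y_{\lfloor t/h\rfloor}$ would converge to the
corresponding penalized diffusion at time $t$, whose law has full support in
$\R^d$. Hence $n\to\infty$.

Suppose that $\delta\ge\delta_0>0$ along a subsequence, so that $\theta\to\infty$.
By Lemma \ref{lem:approach}, with probability bounded below there is a first
$k\le t/(2h)$ at which $Y_k$ lies in $D$ within $M\sqrt h$ of a supporting
hyperplane. With conditional probability bounded below, the next step gives
$4\Delta\sigma\sqrt h/\delta_0\le s_{k+1}\le1$. Then $\rho s_{k+1}\ge3\Delta$, and
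$s_{k+2}\ge\Delta$ with high probability. Lemma \ref{lem:far} yields
$\liminf\PP(s_{\lfloor t/h\rfloor}\ge\Delta)>0$, a contradiction.
\end{proof}

\section{Lifetime of the Discrete Process}

When $\theta>2$, the chain follows the diffusion for a while and then diverges. The
length of this period depends on the geometry of $D$.

\begin{defn}[Lifetime]
The \emph{lifetime} of PCULA is $\zeta=h\inf\{k:s_k>1/h\}$.
\end{defn}

If $\theta\ge\theta_0>2$, Lemma \ref{lem:far} shows that with high probability the
chain diverges geometrically from time $\zeta$ on.

\subsection{Smooth Domains}

Suppose that $\partial D$ is $C^1$, with outer unit normal $\nu$. The normal chord
at $p\in\partial D$ has length
\[
\ell(p)=\max\{v:p-v\nu(p)\in D\}.
\]
The open chord lies in the interior of $D$, so $\ell$ is positive and continuous.
Let $\ell_*=\min\ell$.

\begin{thm}\label{thm:smooth}
Assume \emph{(A1)}, \emph{(A2)} and that $\partial D$ is $C^1$. If $\theta\ge1$ and
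$\delta\to0$, then, uniformly in $t\ge1$,
\begin{equation}\label{survive}
\PP(\zeta\le t)\le\PP(h\tau_{\ell_*}\le t)
\le t\exp\Big(-\frac{\ell_*^2-o(1)}{2\delta^2}\Big).
\end{equation}
If in addition $\theta\to\infty$, then
\[
n^2h^3\log\zeta\longrightarrow\frac{\ell_*^2}{2\sigma^2}\qquad\text{in probability.}
\]
\end{thm}

\begin{proof}
For $a\le\ell_*$ we have $\tau'\ge\tau_a$ and $\zeta\ge h\tau_a$. So
\eqref{survive} follows from Lemma \ref{lem:jump}. Now let $\theta\to\infty$ and fix
$\eps>0$. By the Markov property, it suffices to prove that from every starting
point in $\R^d$,
\begin{equation}\label{try}
\PP(\zeta\le3)\ge c\exp\big(-(\ell_*+4\eps)^2/(2\delta^2)\big).
\end{equation}
Call $Y_k\notin D$ \emph{fatal} if $\rho s_k\ge\ell(p_k)+\eps$. In that case
$\dist(T(Y_k),D)\ge c$ by compactness. So either $s_k\ge1$, or $s_{k+1}\ge c/2$ with
high probability. By Lemma \ref{lem:far}, with high probability the lifetime ends
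within $O(\log(1/h))$ steps of a fatal state.

First let $Y_0\in D$. The law of $X_1$ does not charge $\partial D$ and is weakly
continuous in $X_0\in D$. By compactness, some compact subset of
$\operatorname{int}D$ has probability at least $1/2$ under all these laws. Lemmas
\ref{lem:jump} and \ref{lem:couple} are uniform in the starting point. They give a
slightly larger compact set $B\subset\operatorname{int}D$ with
$\PP(Y_{\lfloor1/h\rfloor}\in B)\ge1/3$.

Apply Lemma \ref{lem:approach} at a minimizer of $\ell$. With probability at least
$c$, at some stopping time $k\le2/h$ the chain is in $D$ and within $M\sqrt h$ of a
point $p\in\partial D$ with $\ell(p)\le\ell_*+\eps$. If
$|\xi_k-\delta^{-1}(\ell_*+3\eps)\nu(p)|\le1$, then
\[
Y_{k+1}=p+\theta^{-1}(\ell_*+3\eps)\nu(p)+O(\sqrt h).
\]
Hence $p_{k+1}=p+o(1)$ and $\rho s_{k+1}=\ell_*+3\eps+o(1)$, so $Y_{k+1}$ is fatal.
The Gaussian measure of this ball gives \eqref{try}.

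For general $Y_0$, put $w=T(Y_0)-h\nabla g(Y_0)$ and $p=\Pi(w)$. Suppose that
$w\notin D$ and $\rho|w-p|\ge\ell(p)-\eps$. Then $Y_1$ is fatal whenever
$|\xi_0-3\eps\delta^{-1}\nu(p)|\le1$, and \eqref{try} follows. In all other cases,
$|\xi_0|\le1$ implies $T(Y_1)\in D$, by uniform continuity of $\ell$. Since $D$
contains the convex hull of $T(Y_1)$ and $B(x_*,r)$, we then have $Y_2\in D$ with
probability at least $c$. The preceding argument applies from $Y_2$.
\end{proof}

Although there need not be an invariant measure, the chain samples approximately
from $\pi$ on the whole exponential time scale.

\begin{cor}\label{cor:sample}
Suppose also that $g$ is $m$-strongly convex, and fix $\kappa<\ell_*^2/2$. For
$\theta\ge1$ and small $\delta$,
\[
W_2\big(\operatorname{Law}(\Pi(Y_k)),\pi\big)\le C\sqrt\delta\,\log(1/\delta)
\quad\text{whenever}\quad \tfrac2m\log(1/\delta)\le kh\le e^{\kappa/\delta^2}.
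\]
\end{cor}

\begin{proof}
Let $j=k-\lceil\log(1/\delta)/(mh)\rceil$ and $a=\delta\log(1/\delta)$. By
\eqref{survive} and Lemma \ref{lem:over}, outside an event of probability
$O(\delta)$ we have $\tau_{\ell_*}\ge j$ and $\theta s_j\le a$. Start a reflected
diffusion from $p_j$ at time $jh$. By contraction, its law at time $kh$ is within
$\Delta\delta$ of $\pi$ in $W_2$. By Lemma \ref{lem:jump}, $\theta s_i\le a$ for all
$j\le i\le k$ outside a further event of probability $O(\delta)$. By
Lemma \ref{lem:couple} and boundedness of $D$, the mean squared distance between
this diffusion and $\Pi(Y_k)$ is $O(\delta\log^2(1/\delta))$.
\end{proof}

\subsection{Polytopes}

Now let $D$ be a polytope, let $d\ge2$, and fix $\theta>2$. A \emph{ridge} is a face
$F$ of dimension $d-2$, and $\alpha_F$ denotes its interior dihedral angle in
radians. We call $F$ \emph{unstable} if $\alpha_F<\alpha_\theta$ and \emph{stable}
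if $\alpha_F>\alpha_\theta$, where
\[
\alpha_\theta=\arcsin(1-2/\theta),\qquad\text{so that}\qquad
\theta\cos\alpha_\theta=2\sqrt\rho .
\]
We write $\pi(x)$ for the continuous density of $\pi$ on $D$.

\begin{thm}\label{thm:poly}
Assume \emph{(A1)} and \emph{(A2)}, let $D$ be a polytope with no dihedral angle
equal to $\alpha_\theta$, and let $h\to0$ with $nh=\theta>2$. Then, for all $t>0$,
\[
\PP\big(\zeta>t\log(1/h)\big)\longrightarrow e^{-\Lambda t},\qquad
\Lambda=\sigma^2\sum_{F\text{ unstable}}\alpha_F\int_F\pi(x)\,d\mathcal H^{d-2}(x).
\]
If $d=2$ and all vertices are stable, then $\zeta\ge e^{c/h}$ with high probability.
\end{thm}

The proof uses four lemmas. The first two concern a planar wedge $Q$ of angle
$\alpha$, with $T$ defined by projection onto $Q$. Let $e_1,e_2$ be the unit vectors
along its sides and $\nu_1,\nu_2$ their outer normals, so that
$\langle\nu_1,\nu_2\rangle=-\cos\alpha$. Put
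$A_i=\{ve_i+a\nu_i:v\ge0,\ a>0\}$. For $y=ve_i+a\nu_i\in A_i$ and $j=3-i$, define
\[
a(y)=a,\qquad b(y)=\langle Ty,\nu_j\rangle=\rho a\cos\alpha-v\sin\alpha .
\]
Suppose that $\alpha$ is acute. In polar angle measured from $e_1$, the wedge is
$[0,\alpha]$, $A_2$ is $(\alpha,\alpha+90^\circ]$, and $T(A_1)$ is $(0,90^\circ]$.
Thus $T(A_i)\subset Q\cup A_j$, and $T(A_i)$ stays at an angle at least $\alpha$
from the far side of $A_j$. On the polar cone $Ty=-\rho y$, so
$T(\R^2)\subset Q\cup A_1\cup A_2$. If $y\in A_i$ and $y'=Ty+\xi\in A_j$, then
\begin{equation}\label{rec}
a(y')=b(y)+O(|\xi|),\qquad b(y')=\theta\cos\alpha\;b(y)-\rho\,a(y)+O(|\xi|).
\end{equation}
The characteristic polynomial of this recursion is
$P(\lambda)=\lambda^2-\theta\lambda\cos\alpha+\rho$. The link between the angles of a
cone and finite termination of relaxation, for $\theta\le2$, goes back to Goffin
\cite{Gof}.

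\begin{lem}\label{lem:stable}
If $\alpha>\alpha_\theta$, then $T^N(\R^2)\subset Q$ for some $N$.
\end{lem}

\begin{proof}
If $\alpha\ge90^\circ$, all inner normals belong to $Q$, and $N=1$ works. Otherwise
$P$ has nonreal roots. After one step, and until it enters $Q$, an orbit alternates
between $A_1$ and $A_2$. By \eqref{rec} its distances to $Q$ are then of the form
$A\rho^{k/2}\sin(k\vartheta+\vartheta_0)$, where $0<\vartheta<90^\circ$ depends only
on $\alpha$ and $\theta$. Such a sequence has boundedly many consecutive positive
terms.
\end{proof}

If $\alpha<\alpha_\theta$, the roots of $P$ satisfy
$0<\lambda_-<\sqrt\rho<\lambda_+<\rho\cos\alpha$. The last inequality holds because
$P(\rho\cos\alpha)=\rho\sin^2\alpha>0$ and $\rho>\theta/2$. Fix
$\mu\in(\sqrt\rho,\lambda_+)$ and define
\[
E_R=\{y\in A_1\cup A_2:a(y)\ge R,\ b(y)\ge\mu a(y)\},\qquad
\mathcal G=\{y:\dist(y,Q)\le|y|^{1/4}\}.
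\]
The set $E_R$ has nonempty interior. Let $B_M$ be the disc of radius $M$ about the
vertex.

\begin{lem}\label{lem:wedge}
Let $\alpha<\alpha_\theta$, fix $R>0$, and let $y_{k+1}=Ty_k+\xi_k$ in $\R^2$. As
$M\to\infty$, uniformly over $y_0\in\mathcal G$ with $|y_0|\le(\log M)^6$, the
probability of entering $E_R$ within $M^3$ steps and before leaving $B_M$ tends to
one.
\end{lem}

\begin{proof}
\emph{Return to the vertex.} Let $e$ be the unit bisector of $Q$, and set
\[
V(y)=\frac{\log|y|}{\log M}-\frac1{\log|y|}-\frac{\langle e,y\rangle}{|y|^{3/2}}.
\]
Let $R_0$ be large, $y\in\mathcal G$ and $R_0\le v=|y|\le M$. Then $Ty\in Q$. If
$y\notin Q$, the derivative of $V$ along the segment from $y$ to $Ty$ is
$-\sin(\alpha/2)v^{-3/2}+O(v^{-7/4})$. Hence $V(Ty)\le V(y)$. Near $y$, the Laplacian
of $V$ is $-(2+o(1))v^{-2}\log^{-3}v$ and its third derivatives are $O(v^{-3})$. By
Taylor's formula and rotational symmetry,
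\[
\E\big[V(Ty+\xi)-V(y);\ |\xi|\le v^{1/8}\big]\le-\tfrac12v^{-2}\log^{-3}v .
\]
On the indicated event $Ty+\xi\in\mathcal G$. On its complement, which has
probability $o(v^{-3})$, kill the chain and give $V$ the value $1$. Then $V(y_k)$ is
a supermartingale until the chain is killed or leaves $B_M\setminus B_{R_0}$. It is
at least $-2/\log R_0$ throughout, and at least $1-2/\log R_0$ upon killing or exit
from $B_M$. For $y_0\in\mathcal G\cap B_M$, optional stopping gives
\begin{equation}\label{return}
\PP_{y_0}(\text{leave $B_M$ before entering $B_{R_0}$})
\le\frac{\log_+|y_0|}{\log M}+\frac2{\log R_0}.
\end{equation}

\emph{Almost sure entrance.} Let $f(y)$ be the probability of ever entering $E_R$
from $y$. One Gaussian step shows that $f$ is bounded below on $B_{R_0}$. Letting
$M\to\infty$ in \eqref{return}, we see that it is bounded below on $\mathcal G$.

Put $G_\pm=b-\lambda_\mp a$. Start at $y_0\in A_i$ with $|G_+(y_0)|\ge J$, where $J$
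is large, and work on the event $\{|\xi_k|\le k+1\text{ for all }k\}$, which has
positive probability. While the chain alternates between $A_1$ and $A_2$,
\eqref{rec} gives
\[
G_\pm(y_{k+1})=\lambda_\pm G_\pm(y_k)+O(k+1).
\]
So $C|y_k|\ge|G_+(y_k)|\ge J\lambda_+^k/2$. If the alternation never ends, then
$G_-(y_k)=o(\lambda_+^k)$. In that case $a(y_k)\to\infty$ and
$b(y_k)/a(y_k)\to\lambda_+$, so the chain enters $E_R$.

Otherwise let $y_{k+1}$ be the first point that breaks the alternation. As
$|Ty_k|\ge|y_k|\ge cJ\lambda_+^k$, the noise is too small to cross the angular gap
$\alpha$. The segment $[Ty_k,y_{k+1}]$ must therefore meet $Q$, and
$y_{k+1}\in\mathcal G$ if $J$ is large.

Thus $f$ is bounded below on $Q$ and on the sets $A_i\cap\{|G_+|\ge J\}$, each of
which is a quadrant with a strip removed. Every point of $T(\R^2)$ is within a
bounded distance of a unit disc contained in one of these three sets. Hence
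$\inf f>0$, and $f\equiv1$ by L\'evy's zero--one law.

\emph{Conclusion.} For $y_0\in B_{R_0}$, the densities of $y_1$ have a common
integrable majorant. So the probability of entering $E_R$ before leaving $B_M$ tends
to one uniformly on $B_{R_0}$. Combine this with \eqref{return}, letting
$M\to\infty$ and then $R_0\to\infty$. Finally, $|y_k|^2-2k$ is a submartingale and
$|Ty|\le\rho|y|$. The exit time from $B_M$ therefore has mean $O(M^2)$, and it
exceeds $M^3$ with probability $O(1/M)$.
\end{proof}

An orbit leaving an unstable ridge eventually meets the other faces of $D$. The
next lemma, which holds for any closed convex set, shows that they cannot stop it.
When $s_k>0$ write $u_k=q_k/s_k$, and let $\gamma_k=-\langle u_k,u_{k+1}\rangle$.

\begin{lem}\label{lem:escape}
Let $\theta>2$, $j\ge1$ and $s_0>0$. Suppose that $s_{k+1}\ge\sqrt\rho\,s_k$ for all
$k<j$, and that
\[
4\sum_{k\le j}|\eta_k|/s_k\le\theta\gamma_0-2\sqrt\rho .
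\]
Then $s_{j+1}\ge\sqrt\rho\,s_j$.
\end{lem}

\begin{proof}
Two applications of \eqref{step} give
\[
p_k-p_{k+2}=q_{k+2}+\theta q_{k+1}+\rho q_k-\eta_k-\eta_{k+1}.
\]
Put $\eps_k=|\eta_k+\eta_{k+1}|/s_{k+1}$. The hypotheses imply
$2\sum_{k<j}\eps_k\le\theta\gamma_0-2\sqrt\rho$. By convexity,
$\langle p_k-p_{k+2},u_k\rangle\ge0$, so for $k\le j-1$,
\begin{equation}\label{ric}
(\theta\gamma_k-\eps_k)s_{k+1}\le\langle q_{k+2},u_k\rangle+\rho s_k .
\end{equation}
For $k\le j-2$ we also have $\langle p_k-p_{k+2},u_{k+2}\rangle\le0$, so
\[
(\theta\gamma_{k+1}+\eps_k)s_{k+1}\ge s_{k+2}+\rho s_k\langle u_k,u_{k+2}\rangle .
\]
Subtracting \eqref{ric},
\[
(\theta\gamma_{k+1}-\theta\gamma_k+2\eps_k)s_{k+1}
\ge(1-\langle u_k,u_{k+2}\rangle)(s_{k+2}-\rho s_k)\ge0 .
\]
Summing over $k\le j-2$ gives $\theta\gamma_{j-1}-\eps_{j-1}\ge2\sqrt\rho$. Now
\eqref{ric} with $k=j-1$ yields
$s_{j+1}\ge2\sqrt\rho\,s_j-\rho s_{j-1}\ge\sqrt\rho\,s_j$.
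\end{proof}

It remains to find when the diffusion approaches a ridge. This is a narrow escape
problem; for a planar corner, the leading term of the mean appears in \cite{SSH}.
Let $S_0$ be the union of the faces of dimension at most $d-3$. Hoffman's error
bound \cite{Hof} and compactness give $c_0>0$ with the following property:
\begin{enumerate}
\item[(H)] for $x\in D$ and $0<v\le1$, the facets whose hyperplanes meet
$B(x,c_0v)$ have a common point within distance $v$ of $x$.
\end{enumerate}

\begin{lem}\label{lem:hit}
Let $S$ be the union of $S_0$ and a possibly empty family $\mathcal R$ of ridges,
and put $\Lambda_S=\sigma^2\sum_{F\in\mathcal R}\alpha_F\int_F\pi\,d\mathcal H^{d-2}$.
Let $H_\eps=\inf\{t:\dist(X_t,S)<\eps\}$. For $t>0$,
\[
\PP\big(H_\eps>2t\log(1/\eps)\big)\longrightarrow e^{-\Lambda_St}
\qquad\text{as }\eps\to0 .
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:corner}(a) and convergence to $\pi$ in total variation, we may
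start $X$ from $\pi$. Put $l=\log(1/\eps)$. By \eqref{cap},
$\E_\pi e^{-zH_\eps/(2l)}$ is the minimum of
\[
I(\phi)=\int\phi^2d\pi+\frac{\sigma^2l}z\int|\nabla\phi|^2d\pi
\]
over functions equal to $1$ on $\{\dist(\cdot,S)<\eps\}$. By (H),
$\pi(\dist(\cdot,S)\le v)=\Lambda_Sv^2/(2\sigma^2)+O(v^3)$. For a constant $w$, the
test function $\phi=w+(1-w)\min\{1,l^{-1}\log_+(1/\dist(\cdot,S))\}$ therefore has
\[
I(\phi)\longrightarrow w^2+(1-w)^2\Lambda_S/z .
\]

Conversely, the minimizers satisfy $\int|\nabla\phi_\eps|^2d\pi=O(1/l)$. By the
Poincar\'e inequality, along subsequences they converge in $L^2$ to a constant $w$.
For each $F\in\mathcal R$, choose a compact subset $F'$ of its relative interior.
For small $v_0$, the sectors with cylindrical coordinates
$(x,v,\vartheta)\in F'\times(0,v_0)\times(0,\alpha_F)$ are disjoint subsets of $D$.
On almost every ray, Cauchy--Schwarz gives
\[
(1-\phi_\eps(x,v,\vartheta))^2
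\le l\int_\eps^{v_0}|\nabla\phi_\eps(x,u,\vartheta)|^2\,u\,du .
\]
Average over $v\in(v_0/2,v_0)$ and integrate against
$\pi(x)\,d\mathcal H^{d-2}(x)\,d\vartheta$. Letting $\eps\to0$, then $v_0\to0$, and
then exhausting each ridge by $F'$, we get
$\liminf I(\phi_\eps)\ge w^2+(1-w)^2\Lambda_S/z$.

The minimum over $w$ is $\Lambda_S/(\Lambda_S+z)$. This is the Laplace transform of
the asserted law, which is a point mass at infinity if $\Lambda_S=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $S$ be the union of $S_0$ and the unstable ridges, and fix $t$. Put
\[
L=\log(1/h),\qquad r_h=\sqrt h\,L^5,\qquad k_0=\inf\{k:\dist(Y_k,S)\le r_h\}.
\]
With high probability, $W$ oscillates by at most $\sqrt h\,L$ during each of the
first $h^{-2}$ steps. Call this event $\Omega_h$.

\emph{Step 1: the chain stays near $D$ until $k_0$.} Choose $N$ in
Lemma \ref{lem:stable} to work for all stable ridges, and let $C_0=N\rho^N$. We
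claim that, for a constant $C_1$ and all small $\beta$,
\begin{equation}\label{local}
|\eta_j|\le\beta\ \text{ and }\ \dist(Y_j,S)\ge C_1\beta\ \text{ for all }j<k
\quad\Longrightarrow\quad s_k\le C_0\beta .
\end{equation}
Argue by induction on $k$, and let $i=\max(0,k-N)$. The points
$Y_i,TY_i,\dots,T^NY_i$ lie within $\rho^NC_0\beta$ of $p_i$. If $C_1$ is large,
(H) shows that on twice this ball $D$ coincides with $\R^d$, a half-space, or the
product of a stable wedge and $\R^{d-2}$. The projections then coincide there too.
Hence $T^{k-i}Y_i\in D$, trivially so if $i=0$. Since $T$ is $\rho$-Lipschitz,
$s_k\le|Y_k-T^{k-i}Y_i|\le C_0\beta$, which proves \eqref{local}.

If $d=2$ and all vertices are stable, then $S$ is empty. Take $\beta$ small and
fixed. By \eqref{local} and \eqref{eta}, the chain survives until
$\sigma\sqrt h\,|\xi_k|>\beta/2$ for some $k$. This has probability $e^{-c/h}$ at
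each step, and the last assertion of the theorem follows.

In general take $\beta=2\sigma\sqrt h\,L$. On $\Omega_h$ we obtain
$s_k=O(\sqrt h\,L)$ for all $k\le\min(k_0,h^{-2})$. In particular,
$\zeta\ge\min(hk_0,1/h)$.

\emph{Step 2: the law of $k_0$.} We adapt the argument of
\cite[Theorem 4.1(i)]{Slo13}. By \eqref{step},
\[
p_k=p_i+\Big[\sum_{i\le j<k}\eta_j+\rho(q_k-q_i)\Big]-\theta\sum_{i<j\le k}q_j .
\]
Thus the step path $p$ solves the Skorokhod problem in $D$ driven by the term in
brackets. For normal reflection in a polyhedron, the Skorokhod map on c\`adl\`ag
paths is Lipschitz in the uniform norm \cite{DI}.

Work on $\Omega_h$, and split the time up to $\min(hk_0,tL)$ into $O(L)$ blocks of
length at most one. On each block, Step 1 and Gr\"onwall's lemma show that $p$ stays
within $O(\sqrt h\,L)$ of the reflected diffusion restarted from $p$ at the
beginning of the block. Solutions of \eqref{X} do not move apart, so these errors
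add:
\begin{equation}\label{track}
|Y_{\lfloor v/h\rfloor}-X_v|=O(\sqrt h\,L^2)=o(r_h),\qquad v\le\min(hk_0,tL).
\end{equation}
After truncation at $tL$, the time $hk_0$ therefore lies between $H_{2r_h}$ and
$H_{r_h/2}$. Since $2\log(1/r_h)\sim L$, Lemma \ref{lem:hit} gives
$\PP(hk_0>tL)\to e^{-\Lambda t}$. It remains to prove that
\begin{equation}\label{remains}
\PP(hk_0\le tL,\ \zeta>hk_0+1)\longrightarrow0 .
\end{equation}

\emph{Step 3: entrance into $E_R$.} Suppose that $hk_0\le tL$. By \eqref{track} and
Lemma \ref{lem:hit} with $\mathcal R$ empty, we may discard the event that $Y_{k_0}$
is within $h^{1/8}$ of $S_0$. By (H), within distance $ch^{1/8}$ of $Y_{k_0}$ the
polytope is then $Q\times\R^{d-2}$ for an unstable wedge $Q$.

Let $y_k$ be the component of $Y_{k_0+k}$ in the plane of $Q$, divided by
$\sigma\sqrt h$. By Step 1 and the minimality of $k_0$, we have $|y_0|\asymp L^5$
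and $\dist(y_0,Q)=O(L)$. So $y_0\in\mathcal G$. Take $M=h^{-1/20}$. For $M^3$ steps,
and until $y$ leaves $B_M$, the chain moves by $O(h^{7/20}L)$ on $\Omega_h$, so it
sees only the wedge. Removing the drift during these steps changes the law by
$O(M^3\sqrt h)=o(1)$ in total variation. By Lemma \ref{lem:wedge}, for each fixed
$R$, with high probability $y$ enters $E_R\cap B_M$ within $M^3$ steps.

\emph{Step 4: divergence.} Restart the index at this entrance, so that
$s_0\ge R\sigma\sqrt h$. The event $\{|\xi_k|\le\sqrt R\,(k+1)\text{ for all }k\}$
has probability tending to one as $R\to\infty$. On this event, for large $R$, the
next planar point lies in the opposite quadrant $A_j$. Hence $\gamma_0=\cos\alpha$,
so $\theta\gamma_0-2\sqrt\rho$ is a positive constant. Also
$s_1\ge\sqrt\rho\,s_0$, because $\mu>\sqrt\rho$.

If $s_{k+1}\ge\sqrt\rho\,s_k$ for all $k<j$, and $j\le L^2$, then \eqref{eta} gives
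\[
\sum_{k\le j}\frac{|\eta_k|}{s_k}
\le\frac C{\sqrt R}\sum_{k\ge0}(k+1)\rho^{-k/2}+ChL^2 .
\]
For large $R$ and small $h$, Lemma \ref{lem:escape} applies inductively and gives
$s_k\ge\rho^{k/2}s_0$ for $k\le L^2$. So $s_k>1/h$ after $O(L)$ steps. Steps 3 and 4
together take time $O(h(M^3+L))=o(1)$. Letting $h\to0$ and then $R\to\infty$ proves
\eqref{remains}.
\end{proof}

\subsection{The Truncated Gaussian Example and Further Work}

The experiment in \cite{MB} samples a Gaussian truncated to the ellipse with
semi-axes $1$ and $\frac12$, with $\sigma=1$. The normal chord at
$(\cos\vartheta,\frac12\sin\vartheta)$ has length $4w^{3/2}/(5w-1)$, where
$w=\sin^2\vartheta+\frac14\cos^2\vartheta$. The minimum is at $w=3/5$, so
$\ell_*^2=108/125$ and the shortest normal chord is not the minor axis. For
$h^{-1}\ll n\ll h^{-3/2}$, Theorem \ref{thm:smooth} gives
\[
n^2h^3\log\zeta\longrightarrow\frac{54}{125}\qquad\text{in probability,}
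\]
whatever the variance of the Gaussian. At the step $h=10^{-4}$ used there, linear
stability ends at $n=2\cdot10^4$, whereas $\delta$ reaches one only at $n=10^6$.

If the ellipse is replaced by an equilateral triangle, Theorem \ref{thm:poly} gives
a transition at $nh=8+4\sqrt3\approx14.93$. The lifetime is at least $e^{c/h}$ for
$2<nh<8+4\sqrt3$, and of order $\log(1/h)$ above. For the simplex
$\{x\in\R^d:x_i\ge0,\ \sum x_i\le1\}$, the logarithmic regime begins at
$nh=2d+2\sqrt{d(d-1)}$.

These results say which penalties PCULA tolerates. They do not say that $nh>2$
reduces the sampling error, and their constants depend on the dimension. We have not
treated the critical angle $\alpha_F=\alpha_\theta$, nor found the order of the
lifetime when $d\ge3$ and all ridges are stable, where faces of lower dimension may
cause divergence. Another open case is $nh^{3/2}\to c\in(0,\infty)$. There we expect
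a limit process which jumps a random distance along the normal whenever it reaches
the boundary, and is killed if the jump crosses $D$.

\end{document}
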